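# Learning Large-Scale MTP₂ Gaussian Graphical Models in Nearly Linear Time, on Every Graph and at Any Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that regularized maximum likelihood estimation of an MTP₂ Gaussian graphical model takes nearly linear time on every thresholded sample covariance graph, however ill-conditioned the solution is. For a graph with $p$ nodes and $m$ edges, our algorithm uses $\tilde O((m+p)\varepsilon^{-4})$ arithmetic operations. Its output is the *exact* optimal solution for a covariance matrix that is within $\varepsilon$ of the given one in every entry, on the correlation scale. No bridges, sparse Cholesky factor or eigenvalue bounds are needed. For Laplacian-constrained models we obtain a relative perturbation at cost $\tilde O(m\varepsilon^{-3})$. We also show that removing the polynomial dependence on $1/\varepsilon$ would give an almost quadratic algorithm for Boolean matrix multiplication.

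## 1 Introduction

A Gaussian distribution is multivariate totally positive of order two (MTP₂) when its precision matrix has no positive off-diagonal entry. This constraint has strong statistical consequences. The maximum likelihood estimator exists from two observations [2, 3], and it is minimax optimal in high dimensions without tuning [4].

Computing the estimator is the bottleneck. General solvers perform dense $p\times p$ linear algebra in every iteration. Wang, Ying and Palomar [1] proved that the problem splits exactly along the bridges of the thresholded sample covariance graph. Their decomposition is very effective when all blocks are small, but it leaves a grid, an expander or a complete graph in one piece. Good conditioning cannot be assumed either: even for $n$ observations of independent variables, the unpenalized estimator has condition number of order at least $p/\sqrt n$ [4, Theorem 5].

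We ask whether the problem can be solved in nearly linear time with no assumption on the graph or the spectrum. There are three contributions.

- We give such an algorithm. It meets every optimality condition, including complementary slackness on each edge, to within $\varepsilon$. Its output therefore solves a nearby instance exactly.
- We develop two tools for the proof. *Tolerance widening* turns coarse gradient estimates into geometric convergence. *Calibration* corrects all $p$ variances at once, even when the precision matrix is nearly singular. The first tool alone solves Laplacian-constrained models to relative accuracy.
- We show that finding the exact optimal graph is at least as hard as deciding which edges of a graph lie in triangles. Exact decompositions like that of [1] thus cannot reach nearly linear time on all graphs without a breakthrough in matrix multiplication.

### 1.1 Notation and Organization

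We write $\|\cdot\|_1$ for the sum of the absolute entries of a vector or matrix, $\succeq$ for the Loewner order, $x_+=\max(x,0)$, and $\operatorname{soft}_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$. The inverse of $\Theta$ is always $R$, and that of $\Theta'$ is $R'$. Running time counts real arithmetic operations, including square roots and exponentials. The symbol $\tilde O$ hides fixed powers of the logarithms of $p$ and of the inverse accuracy parameters.

Section 2 states the problem and reviews earlier work. Section 3 presents the results, and Section 4 concludes. The proofs are in the appendix.

## 2 Problem Formulation and Related Works

### 2.1 Problem Formulation

Let $S$ be a sample covariance matrix with positive diagonal, and let $\Lambda_{ij}=\Lambda_{ji}\ge0$. Let $\mathcal M^p$ be the set of symmetric positive definite matrices with nonpositive off-diagonal entries. Every such matrix has an entrywise nonnegative inverse. We consider

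$$
\underset{\Theta\in\mathcal M^p}{\text{minimize}}\quad-\log\det\Theta+\langle\Theta,S\rangle+\sum_{i\ne j}\Lambda_{ij}|\Theta_{ij}|.\tag{1}
$$

The objective is strictly convex. A matrix $\Theta\in\mathcal M^p$ is optimal if and only if

$$
R_{ii}=S_{ii},\qquad R_{ij}\ge S_{ij}-\Lambda_{ij}\ \ (i\neq j),\quad\text{with equality whenever }\Theta_{ij}\ne0.\tag{2}
$$

For $i\neq j$ put $T_{ij}=(S_{ij}-\Lambda_{ij})_+$. The *thresholded graph* $G=(\mathcal V,\mathcal E)$ has an edge wherever $T_{ij}>0$, and $m=|\mathcal E|$. The input consists of the diagonal of $S$ and the nonzero entries of $T$.

**Definition 2.1.** A matrix $\Theta$ is an *$\varepsilon$-solution* if it is the exact minimizer of (1) after $S$ is replaced by some symmetric $\tilde S$ with $|\tilde S_{ij}-S_{ij}|\le\varepsilon\sqrt{S_{ii}S_{jj}}$ for all $i,j$.

The definition is invariant under rescaling the variables, with $\Lambda$ rescaled accordingly. We therefore assume $S_{ii}=1$.

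**Lemma 2.2.** *A matrix $\Theta\in\mathcal M^p$ supported on $G$ is an $\varepsilon$-solution if*

$$
|R_{ii}-1|\le\varepsilon\ \ (i\in\mathcal V),\qquad R_e\ge T_e-\varepsilon\ \ (e\in\mathcal E),\qquad R_e\le T_e+\varepsilon\ \ (e\in\mathcal E,\ \Theta_e\ne0).\tag{3}
$$

*Proof.* Put $\tilde S_{ii}=R_{ii}$. For $i\neq j$, put $\tilde S_{ij}=R_{ij}+\Lambda_{ij}$ if $\Theta_{ij}\ne0$, and $\tilde S_{ij}=\min(S_{ij},R_{ij}+\Lambda_{ij})$ otherwise. Then (2) holds for $\tilde S$. Off-diagonal entries outside $\mathcal E$ do not change, since $R\ge0$. The other entries change by at most $\varepsilon$. ∎

### 2.2 Related Works

Solvers for (1) include block coordinate descent [2, 5], projected gradient descent [6] and a projected Newton-like method [7]. Their standard implementations cost at least order $p^3$ per sweep or iteration. Faster methods exploit the graph. There is a closed form for forests [8], which [1] extends to every bridge. For the graphical lasso, Zhang, Fattahi and Sojoudi [9] obtain linear time under a thresholding condition and a sparse Cholesky factorization, with constants that depend on conditioning.

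A second line of work uses Laplacian solvers [10, 11] and their extension to $M$-matrices [12, 13]. The multiplicative John ellipsoid algorithm of Cohen, Cousins, Lee and Yang [14] is the closest precedent for our edge update; see [15] for its use on graphs. Its guarantee is one-sided, and it controls complementary slackness only on average. For the related Lewis weights, the conversion to a two-sided guarantee in [16] loses polynomial factors in the dimension.

When the input is the inverse of an $M$-matrix, that matrix can be recovered spectrally in $\tilde O(p^2)$ time [17]. A sample covariance matrix generally lacks this property. Spectral sparsification has recently been applied to the MTP₂ estimator after it has been computed [18].

We know of no earlier nearly linear bound for (1) that holds for all graphs and all condition numbers.

## 3 Proposed Methods

Section 3.1 introduces tolerance widening. Section 3.2 states the main results, and Section 3.3 relates them to existing research.

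### 3.1 Gains, Gaps and Tolerance Widening

Fix $\varepsilon\in(0,1/10]$. Let $C$ have unit diagonal, entries $C_e=\min(T_e,1-\varepsilon)$ on $\mathcal E$, and zeros elsewhere. Let $\mathcal K$ be the set of matrices in $\mathcal M^p$ supported on $G$. For $\Theta\in\mathcal K$ write $D_i=\Theta_{ii}$ and $A_e=-\Theta_e$, and define

$$
f(\Theta)=-\log\det\Theta+\langle C,\Theta\rangle .
$$

Given tolerances $\tau,\delta\ge0$, let $\|\Delta\|_{\tau,\delta}=\tau\sum_i|\Delta_{ii}|+\delta\sum_{i\ne j}|\Delta_{ij}|$, and put

$$
\operatorname{gain}_{\tau,\delta}(\Theta,\Theta')=f(\Theta)-f(\Theta')-\|\Theta-\Theta'\|_{\tau,\delta},
$$

$$
\operatorname{gap}_{\tau,\delta}(\Theta)=\sup_{\Theta'\in\mathcal K}\operatorname{gain}_{\tau,\delta}(\Theta,\Theta').
$$

The gain is the decrease of $f$ that survives every perturbation of $C$ within the tolerances. The gap is the quantity behind Ekeland's variational principle [19]. When only the diagonal may change, we write $\operatorname{gain}_\tau$ and $\operatorname{gap}^\circ_\tau$.

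Coarse estimates of $R$ cannot drive the ordinary optimality gap to zero. They do suffice to halve the gap above, provided the tolerances grow slightly. We group steps into *windows* and use the following principle.

**Lemma 3.1 (Widening).** *Let $\operatorname{gain}$ and $\operatorname{gap}$ refer to one choice of tolerances, and $\operatorname{gap}'$ to another. Suppose the initial gap is at most $\Gamma$. Suppose each window reports an activity $\mathcal A\ge0$, has gain at least $c_1\mathcal A$, and ends with $\operatorname{gap}'\le c_2\mathcal A+\Gamma/4$. Stop after the first window with $\mathcal A\le\Gamma/(4c_2)$. Then $\operatorname{gap}'\le\Gamma/2$, and at most $1+4c_2/c_1$ windows are used.*

*Proof.* By the triangle inequality, the gains of consecutive windows sum to at most the initial gap. Every window before the last gains more than $c_1\Gamma/(4c_2)$. ∎

After logarithmically many halvings the gap is polynomially small. A single violated condition in (3) would then yield more gain than is available, except on edges of negligible weight.

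### 3.2 Main Results

**Theorem 3.2.** *For every $S$, every $\Lambda\ge0$ and every $\varepsilon\in(0,1/10]$, a randomized algorithm computes an $\varepsilon$-solution of (1), supported on $G$, in time*

$$
\tilde O\big((m+p)\,\varepsilon^{-4}\big).
$$

*It succeeds with probability at least $1-(\varepsilon/p)^{10}$. The hidden factor depends only on $\log(p/\varepsilon)$.*

**Comments:** A small objective error does not imply this guarantee. Take $\Lambda=0$ and $S_{ij}=1/2$ for all $i\ne j$. The matrix $\Theta=(I/2+\mathbf 1\mathbf 1^\top/4)^{-1}$ is within $1/3$ of the optimal value, which is of order $p$. Yet each of its variances is $3/4$ instead of $1$. One small eigenvalue of $\Theta$ can carry a constant share of every variance while hardly affecting the objective.

The next theorem overcomes this difficulty. Call $\Theta\in\mathcal K$ *regular* if $f(\Theta)\le p+1$ and $\Theta\succeq I/(8p)$. The algorithm maintains regularity; it is not an assumption on the input.

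**Theorem 3.3 (Calibration).** *Let $\Theta$ be regular, $0<\gamma\le\tau$ and $\tau+\gamma\le1/20$. In time $\tilde O((m+p)\tau\gamma^{-4})$ one can compute, with high probability, a regular $\Theta'$ that has the same off-diagonal entries and satisfies*

$$
\operatorname{gain}_\tau(\Theta,\Theta')\ge0,\qquad\max_i|R'_{ii}-1|\le\tau+\gamma .
$$

**The role of MTP₂ constraints:** The signs are used three times. They make $\Theta$ a rescaled Laplacian, so linear systems are cheap. They give a maximum principle, which underlies calibration. Finally, they express $\det\Theta$ as a positive sum over trees, which permits large simultaneous changes of all edge weights.

**Proposed solving framework:** Starting near the identity, the algorithm proceeds as follows.

1. Calibrate the diagonal.
2. Estimate $R$ on the edges and update their weights multiplicatively, ignoring residuals within the tolerance. Calibrate again.
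3. Repeat step 2, widening the tolerances whenever a window has little activity.
4. After logarithmically many widenings, delete the edges of negligible weight.

Laplacian-constrained models [5], which also arise in multivariate extremes [20], need no calibration. For them the perturbation can be made relative, so it remains informative at every scale of the data.

**Theorem 3.4.** *Consider a connected graph with $m$ edges and costs $d_e>0$, such as $d_{ij}=S_{ii}+S_{jj}-2S_{ij}+2\Lambda_{ij}$. Let $L(w)$ be its weighted Laplacian with the first row and column deleted. In time $\tilde O(m\varepsilon^{-3})$ one can compute, with high probability, the exact minimizer over $w\ge0$ of*

$$
-\log\det L(w)+\sum_e\tilde d_ew_e
$$

*for some costs with $|\tilde d_e-d_e|\le\varepsilon d_e$. Here $\tilde O$ also hides powers of $\log(\max_e d_e/\min_e d_e)$.*

The last result is a barrier to high accuracy.

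**Theorem 3.5.** *From a tripartite graph with $p$ nodes, $m$ edges and parts $\mathcal V_1,\mathcal V_2,\mathcal V_3$, one can build in linear time an instance of (1) with that thresholded graph and the following property. For $\varepsilon=10^{-8}p^{-4}$, every $\varepsilon$-solution vanishes on an edge between $\mathcal V_1$ and $\mathcal V_3$ exactly when that edge lies in a triangle.*

Taking all pairs in $\mathcal V_1\times\mathcal V_3$ as edges encodes a Boolean matrix product. A running time of $(m+p)^{1+o(1)}\varepsilon^{-o(1)}$ would therefore multiply Boolean matrices in time $p^{2+o(1)}$. So would an almost linear algorithm for the exact optimal graph.

### 3.3 Connection to Existing Research

The method of [1] is exact and needs bridges. Theorem 3.2 allows a perturbation and covers every graph. Whenever the optimal graph is unchanged by perturbations of size $\varepsilon$, the algorithm returns that graph exactly.

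More generally, any guarantee for (1) whose proof uses only an entrywise bound on the error of $S$ holds for our output, with $\varepsilon$ added to that bound. For example, the output attains the minimax rate of Soloff, Guntuboyina and Jordan [4].

**Corollary 3.6.** *Let $S$ come from $n$ independent draws of $N(0,\Sigma^\circ)$, where $\Theta^\circ=(\Sigma^\circ)^{-1}\in\mathcal M^p$ and all correlations are at most $1-\alpha$. Suppose $n\ge c\,\alpha^{-2}\log p$ for a large constant $c$. Take $\Lambda=0$ and $\varepsilon=\sqrt{\log p/n}$. Then the algorithm runs in time $\tilde O(p^2n^2)$ from the data, and with probability $1-O(p^{-2})$,*

$$
\frac1{2p}\langle\Theta-\Theta^\circ,\Sigma^\circ-R\rangle=O\Big(\frac1\alpha\sqrt{\frac{\log p}{n}}\Big).
$$

## 4 Conclusions and Discussions

At any fixed or inverse polylogarithmic entrywise accuracy, learning an MTP₂ Gaussian graphical model costs only polylogarithmically more than reading its thresholded graph. Neither the topology nor the condition number affects this bound.

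The result is a complexity bound. We have not implemented the algorithm, and its logarithmic factors are large. Forming $T$ from data is a separate cost, at most $O(np^2)$. The matrix $\tilde S$ need not be positive semidefinite. Two questions remain open: the best exponent of $1/\varepsilon$, and whether the relative guarantee of Theorem 3.4 extends to all of $\mathcal M^p$.

# Appendix

Appendix A proves the calibration theorem, Appendix B proves the main theorem, and Appendix C proves the remaining statements.

The algorithms make polynomially many randomized calls. Each call can be given any inverse polynomial failure probability at logarithmic cost. We argue on the event that all calls succeed.

## A Proof of Theorem 3.3

### A.1 Definitions and Important Properties

Put $B=4p/\varepsilon^2$. For $\Theta\in\mathcal K$, the inequality $\mathbf 1^\top\Theta\mathbf 1>0$ gives $2\sum_eA_e\le\operatorname{tr}\Theta$. Hence $\langle C,\Theta\rangle\ge\varepsilon\operatorname{tr}\Theta$. Applying $\log\lambda\le\varepsilon\lambda/2+\log(2/\varepsilon)-1$ to the eigenvalues gives

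$$
f(\Theta)\ge\tfrac\varepsilon2\operatorname{tr}\Theta+p-p\log(2/\varepsilon).
$$

So a regular matrix has trace at most $B$, and all its gaps are at most $B$.

Suppose $\Theta$ is symmetric with nonpositive off-diagonal entries, $h>0$ and $\nu=\Theta h>0$. With $H=\operatorname{diag}(h)$,

$$
v^\top H\Theta Hv=\sum_{\{i,j\}\in\mathcal E}A_{ij}h_ih_j(v_i-v_j)^2+\sum_i\nu_ih_iv_i^2.\tag{4}
$$

Thus $\Theta$ is positive definite and $H\Theta H$ is diagonally dominant. We call $h$ a *scaling vector* if $1/2\le\nu_i\le2$ for all $i$. If $\Theta$ is regular and all $R_{ii}\le2$, then $h=R\nu$ and $R_{ii}\ge1/D_i$ give

$$
1/(2B)\le h_i\le4p.\tag{5}
$$

We use two published results.

- A positive definite, symmetric, diagonally dominant system with $N$ nonzeros can be solved to relative error $\xi$ in the energy norm in randomized time $N\log^{O(1)}N\cdot\log(1/\xi)$ [10].
- A normalized random sign matrix with $O(\eta^{-2}\log(N/\xi))$ rows preserves the squared lengths of $N$ given vectors within a factor $1\pm\eta$, with probability $1-\xi$ [21].

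The following lemma combines them as in [11, 13].

**Lemma A.1.** *Let $\Theta$ be regular. In time $\tilde O(m+p)$ one can find a scaling vector, or solve a system in any principal submatrix of $\Theta$ to inverse polynomial error. In time $\tilde O((m+p)\eta^{-2})$ one can estimate all $R_{ii}$, and $R_{ii}+R_{jj}-2R_{ij}$ on all edges, within a factor $1\pm\eta$.*

*Proof.* Given any $h>0$ with $\Theta h>0$, identity (4) reduces these systems to diagonally dominant ones. To find such an $h$, start from $\Theta+\alpha I$ with $\alpha=B$, for which $h=\mathbf 1$ works. A solver for $\Theta+\alpha I$ preconditions $\Theta+\frac\alpha2I$ with condition number at most two. Approximately solving $(\Theta+\frac\alpha2I)h=\mathbf 1$ gives a suitable vector for the new matrix. Once $\alpha\le1/(8p)$, the same step gives a scaling vector for $\Theta$.

By (4), $\Theta=V^\top V$ for an explicit $V$ with $O(m+p)$ nonzeros. Since $v^\top Rv=\|VRv\|_2^2$, it suffices to compute $\Pi VR$ for a random sign matrix $\Pi$. This takes one solve per row of $\Pi$. ∎

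We write $y_i=1-R_{ii}$, which is the derivative of $f$ in $D_i$. For a diagonal change from $\Theta$ to $\Theta'$, convexity gives

$$
\sum_iy'_i(D_i-D_i')\le f(\Theta)-f(\Theta')\le\sum_iy_i(D_i-D'_i).\tag{6}
$$

The *length* of a change is its $\ell_1$ norm.

### A.2 Three Diagonal Moves

Fix $\sigma,\eta>0$ with $\sigma'=\sigma+22\eta\le1/20$, and put $s=\sigma+9\eta$. We assume exact linear solves for now, and remove this assumption in Section A.3.

**Clamping.** This move makes every variance at most two. Start with $U=\mathcal V$ and $b=1/(8p)$, and repeat the following until $U$ is empty:

1. Estimate the variances within one percent.
2. Delete from $U$ each node whose estimate is at most $1.9$.
3. Add $b/2$ to $D_i$ for each $i\in U$, and multiply $b$ by $3/2$.

Variances only decrease, so every deleted node keeps a variance below two. Throughout, $\Theta\succeq b\sum_{i\in U}e_ie_i^\top$. Hence $bR_{ii}\le1$ on $U$, and $O(\log p)$ repetitions suffice.

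Each addition satisfies $\Theta'\preceq\frac32\Theta$, so it leaves $R'_{ii}\ge1.9/(1.01\cdot1.5)>5/4$ on $U$. By (6), clamping decreases $f$ by at least a quarter of its length.

**Raising.** This move corrects variances that are too small. It uses harmonic functions between level sets, in the spirit of Maz'ya's capacitary inequalities [22].

Let $\Theta$ be regular with all $R_{ii}\le2$. Take a scaling vector $h$ and estimates with $|\hat y_i-y_i|\le\eta$. Put $\lambda_k=(\eta/(8p))^2(1+\eta)^k$, and let $K$ be the least integer with $\lambda_K>4B^2$. Then $K=\tilde O(1/\eta)$ and $\eta K\ge\log(8pB)$. By (5),

$$
\sqrt{\lambda_0}\,h_i\le\eta/2,\qquad\lambda_Kh_i^2>1>\hat y_i-s.\tag{7}
$$

For $k=1,\dots,K$ define the disjoint sets

$$
P_k=\{i:\hat y_i-s\ge\lambda_kh_i^2\},\qquad N_k=\{i:\hat y_i+s\le\lambda_kh_i^2\}.
$$

Let $\phi_k$ equal $h$ on $P_k$, vanish on $N_k$, and satisfy $(\Theta\phi_k)_i=0$ elsewhere. Finding it takes one solve in a principal submatrix.

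That submatrix has a nonnegative inverse. Applying this fact to $\phi_k$ and to $h-\phi_k$ gives $0\le\phi_k\le h$. Consequently $q_k=\Theta\phi_k$ is nonnegative on $P_k$, nonpositive on $N_k$, and zero elsewhere.

The move is

$$
h'=h+\frac\eta K\sum_k\phi_k,\qquad x_i=\frac{\eta}{Kh_i'}\sum_kq_{k,i},\qquad\Theta'=\Theta-\operatorname{diag}(x).
$$

We measure it by

$$
M=\sum_{k,i}\frac{|q_{k,i}|}{h_i},\qquad Q=\sum_{k,i}\frac{q_{k,i}\hat y_i-(s-\eta)|q_{k,i}|}{h_i}.
$$

**Lemma A.2.** *We have $Q\ge\eta M$. The matrix $\Theta'$ is regular, and:*

1. *$\|x\|_1\le Q/K$ and $\operatorname{gain}_\sigma(\Theta,\Theta')\ge\eta Q/K$.*
2. *$|R'_{ii}-R_{ii}|\le5\eta$ for all $i$.*
3. *If $\Theta\succeq\operatorname{diag}(\mu)$ with $\mu>0$, then $\Theta'\succeq\operatorname{diag}(\mu)/(1+3\eta)$.*

*Proof.* The signs of $q_k$ and the definitions of $P_k$ and $N_k$ give

$$
Q-\eta M=\sum_{k,i}\frac{q_{k,i}\hat y_i-s|q_{k,i}|}{h_i}\ge\sum_k\lambda_kq_k^\top h=\sum_k\lambda_k\phi_k^\top\nu\ge0.
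$$

Hence $\|x\|_1\le\eta M/K\le Q/K$.

By construction, $\Theta'h'=\Theta h=\nu$ and $h\le h'\le(1+\eta)h$. Comparing coefficients in (4) yields

$$
H\Theta H\preceq H'\Theta'H'\preceq(1+\eta)^2H\Theta H.
$$

So $\Theta'\in\mathcal K$, and $R'_{ii}/R_{ii}$ lies between $(1+\eta)^{-2}$ and $(1+\eta)^2$. This proves part 2 with $4.1\eta$ in place of $5\eta$. It also proves part 3 with $(1+\eta)^2$ in place of $1+3\eta$.

We now have $|y_i'-\hat y_i|\le6\eta$ and $|y_i'|+\sigma\le2$. By (6),

$$
\operatorname{gain}_\sigma(\Theta,\Theta')\ge\frac\eta K\sum_{k,i}\frac{q_{k,i}y'_i-\sigma|q_{k,i}|}{h'_i}\ge\frac\eta K\sum_{k,i}\frac{q_{k,i}\hat y_i-(\sigma+8\eta)|q_{k,i}|}{h_i}=\frac{\eta Q}K.
$$

Finally, $f$ has not increased and $\operatorname{tr}R'\le3p$, so $\Theta'$ is regular. ∎

The next lemma is the core of the argument. When raising gains little, the missing variance is explained by a single vector of small energy.

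**Lemma A.3.** *Put $z_i=(-\hat y_i-s)_+$. There is a vector $u$ such that*

$$
|y_i-u_i^2|\le s+3\eta+z_i\quad\text{for all }i,\qquad u^\top\Theta u\le(s+\eta)Q.
$$

*Proof.* Take $u=\sum_{k=1}^K(\sqrt{\lambda_k}-\sqrt{\lambda_{k-1}})\phi_k$. We first show

$$
\hat y_i-s-2\eta\le u_i^2\le(\hat y_i+s)_+.\tag{8}
$$

Only levels with $\lambda_kh_i^2<\hat y_i+s$ contribute to $u_i$, and $\phi_{k,i}\le h_i$. Telescoping gives the upper bound.

For the lower bound, if $i\notin P_1$ then $\hat y_i-s<\lambda_1h_i^2\le\eta$, and there is nothing to prove. Otherwise let $k$ be the last level with $i\in P_k$. By (7), $k<K$, so $\hat y_i-s-\eta\le\lambda_kh_i^2\le1$. Also $u_i\ge(\sqrt{\lambda_k}-\sqrt{\lambda_0})h_i$, so (7) gives $u_i^2\ge\lambda_kh_i^2-\eta$. This proves (8). The first claim follows because $(\hat y_i+s)_+=\hat y_i+s+z_i$.

We next bound the energy. On $P_k$, both $\sqrt{\lambda_k}h_i$ and $u_i$ are at most $\sqrt{\hat y_i+s}$, so $\sqrt{\lambda_k}h_iu_i\le\hat y_i+s$. On $N_k$ we have $u_i\le\sqrt{\lambda_k}h_i$, so $\sqrt{\lambda_k}h_iu_i\ge u_i^2\ge\hat y_i-s-2\eta$. Using the signs of $q_k$,

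$$
\sum_k\sqrt{\lambda_k}\,q_k^\top u\le\sum_{k,i}\frac{q_{k,i}\hat y_i+(s+2\eta)|q_{k,i}|}{h_i}=Q+(2s+\eta)M\le\frac{2(s+\eta)}\eta Q.
$$

The energy $u^\top\Theta u$ equals the left side multiplied by $1-(1+\eta)^{-1/2}\le\eta/2$. ∎

**Lowering.** This move follows a raise and corrects variances that are too large. Suppose $\Theta'\succeq\operatorname{diag}(\mu)$ with $\mu>0$. Using the numbers $z_i\in[0,1]$ of Lemma A.3, add $\Delta_i=z_i\mu_i/2$ to both $D_i'$ and $\mu_i$. This preserves the matrix inequality.

Write $\Delta=\operatorname{diag}(\Delta_i)$. Since $R'\preceq\operatorname{diag}(\mu)^{-1}$, we have $\operatorname{tr}(R'\Delta R'\Delta)\le\sum_iR'_{ii}\Delta_i^2/\mu_i$. The inequality $\log(1+v)\ge v-v^2/2$ for $v\ge0$ then shows that $f$ decreases by at least

$$
\sum_i\Delta_i\big(R'_{ii}-1-R'_{ii}z_i/4\big)\ge(\sigma+3\eta)\sum_i\Delta_i.\tag{9}
$$

Here we used $R'_{ii}\le3$, and $R'_{ii}-1\ge z_i+s-6\eta$ whenever $z_i>0$.

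### A.3 Completing the Proof

**One window.** Set $\mu_i=1/(8p)$ and perform $K$ steps. Each step clamps, raises, divides $\mu$ by $1+3\eta$, and lowers. All iterates are regular. The bound $\Theta\succeq\operatorname{diag}(\mu)$ holds before every raise and every lowering, and at the end.

Let $\Theta^t$ be the matrix just before the $t$-th raise, and let $\Theta^{\rm end}$ be the final matrix. Define the activity $\mathcal A$ as $\frac1K\sum_tQ^t$ plus the lengths of all clamps and lowerings. By the clamping bound, Lemma A.2 and (9), the moves have total length at most $\mathcal A$, and the window has $\operatorname{gain}_\sigma\ge\eta\mathcal A$.

At the end $\mu_i\le D_i\le B$. Since $\log(1+z/2)\ge0.4z$ on $[0,1]$, every node satisfies

$$
0.4\sum_tz_i^t\le\log(8pB)+3\eta K\le4\eta K.\tag{10}
$$

Let $\Theta^*\in\mathcal K$ have the same off-diagonal entries as the iterates. Then

$$
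\sum_i(u_i^t)^2(D_i^t-D_i^*)=(u^t)^\top(\Theta^t-\Theta^*)u^t\le(u^t)^\top\Theta^tu^t.
$$

Since $f$ never increases, (6) and Lemma A.3 give, for every $t$,

$$
f(\Theta^{\rm end})-f(\Theta^*)\le(s+\eta)Q^t+\sum_i(s+3\eta+z_i^t)\,|D_i^t-D_i^*|.
$$

Bound $|D_i^t-D_i^*|$ by $|D_i^{\rm end}-D_i^*|$ plus the total movement of $D_i$ in the window. Average over $t$, and use (10) and $s+13\eta=\sigma'$. This gives

$$
\operatorname{gap}^\circ_{\sigma'}(\Theta^{\rm end})\le2\sigma'\mathcal A.\tag{11}
$$

**Widening.** Take $J=\lceil c\log(B/\gamma)\rceil$ and $\eta=\gamma/(22J+1)$. For a large absolute constant $c$, we have $\Gamma_{\min}:=2^{-J}B<\eta^2/36$. Apply Lemma 3.1 $J$ times, starting from $\sigma=\tau$ and $\Gamma=B$. Every move has $\operatorname{gain}_\tau\ge0$. The final matrix has $\operatorname{gap}^\circ_\sigma\le\Gamma_{\min}$ for $\sigma=\tau+\gamma-\eta$.

Suppose this matrix has some $|y_i|>\sigma+\eta$. Add $\omega=-\operatorname{sign}(y_i)\eta/18$ to $D_i$. Since $R_{ii}\le3$, the matrix stays in $\mathcal K$, and the gain is

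$$
\log(1+\omega R_{ii})-\omega-\sigma|\omega|\ge\eta|\omega|-9\omega^2=\eta^2/36.
$$

This contradicts the gap bound. So all $|y_i|\le\tau+\gamma$.

There are $\tilde O(\tau/\gamma)$ windows, each with $\tilde O(1/\gamma)$ steps. By Lemma A.1, a step costs $\tilde O((m+p)\gamma^{-2})$. This gives the stated running time.

**Inexact solves.** The proof already allows errors in $h$ and $\hat y$, so only the vectors $\phi_k$ need attention. Compute $x$ and $Q$ to additive error $\xi$, and skip the raise if the computed $Q$ is at most $\Gamma_{\min}$. In $\mathcal A$, count only the raises performed, at their computed values.

For $\xi\le\Gamma_{\min}$, the skipped raises add at most $2(s+\eta)\Gamma_{\min}\le\Gamma_{\min}/4$ to (11).

For a performed raise, the exact $\Theta'$ satisfies $\Theta'\succeq I/(3p)$. The error therefore changes the gain by $O(p\xi)$, and changes $\Theta'$ by a factor $1\pm O(p\xi)$ in the Loewner order. Choose $\xi$ to be a sufficiently small inverse polynomial in $B/\gamma$. Parts 2 and 3 of Lemma A.2 then survive, by the slack noted in its proof. Part 1 loses at most a factor of two, and the computed and exact values of $Q$ agree within a factor of two.

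Each window thus has gain at least $\eta\mathcal A/2$ and ends with gap at most $4\sigma'\mathcal A+\Gamma_{\min}/4$. Lemma 3.1 applies as before. ∎

## B Proof of Main Results

We need two lemmas for the edge updates. The first bounds the change in the determinant without any condition number.

**Lemma B.1.** *Let $h$ be a scaling vector of $\Theta\in\mathcal K$. Label the ends of each edge $e$ as $i(e),j(e)$ with $h_{j(e)}\le h_{i(e)}$, and put $a_e=A_eh_{j(e)}/h_{i(e)}\le A_e$. Given real numbers $x_e$, form $\Theta'$ by replacing each $A_e$ with $A_e\exp(x_e)$ and adding $a_e(\exp(2x_e)-1)$ to $D_{i(e)}$. Then $\Theta'\succeq\operatorname{diag}(\nu_i/h_i)$, and*

$$
\log\det\Theta'-\log\det\Theta\ge2\sum_ex_e\big(a_eR_{i(e)i(e)}-A_eR_e\big).
$$

*Proof.* Add a root node $0$. Assign positive weights $b_{ij}$ to both orientations of each edge, and $b_{i0}$ to each arc $i\to0$. Define

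$$
\Theta(b)=\sum_{\{i,j\}\in\mathcal E}v_{ij}v_{ij}^\top+\sum_ib_{i0}e_ie_i^\top,\qquad v_{ij}=\sqrt{b_{ij}}\,e_i-\sqrt{b_{ji}}\,e_j.
$$

The choice $b_{ij}=A_{ij}h_j/h_i$, $b_{i0}=\nu_i/h_i$ gives $\Theta$. Multiplying each $b_{i(e)j(e)}$ by $\exp(2x_e)$ gives weights $b'$ with $\Theta(b')=\Theta'$. This proves the first claim.

Let $Z(b)$ be the sum, over spanning trees directed toward $0$, of the product of the arc weights. Expand $\det\Theta(b')$ by the Cauchy–Binet formula. Each spanning tree gives a triangular minor whose square is its term in $Z(b')$, and the other terms are nonnegative. So $\det\Theta'\ge Z(b')$.

The directed matrix-tree theorem [23] states that $Z(b)=\det F(b)$, where $F_{ii}=b_{i0}+\sum_{j\ne0}b_{ij}$ and $F_{ij}=-b_{ij}$. At the original weights, $F=H^{-1}\Theta H$. Hence $Z(b)=\det\Theta$, and

$$
\frac{\partial\log Z}{\partial\log b_{ij}}=b_{ij}\big((F^{-1})_{ii}-(F^{-1})_{ji}\big)=b_{ij}R_{ii}-A_{ij}R_{ij}.
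$$

Since $Z$ has nonnegative coefficients, $\log Z$ is convex in $\log b$. Its tangent inequality gives the second claim. ∎

The second lemma is a regret bound whose error scales with the distance to the comparison point.

**Lemma B.2.** *For $t=1,\dots,W$, let $|z^t|\le1$, $\tilde w^t=\max(a_{\min},w^t\exp(z^t/10))$ and $w^{t+1}\ge\tilde w^t$. Suppose $w^1,\dots,w^{W+1}\in[a_{\min},B]$, where $a_{\min}>0$. Put $\ell=2+\log(B/a_{\min})$ and $Y=\sum_t(|\tilde w^t-w^t|+w^{t+1}-\tilde w^t)$. Then, for every $w^*\ge0$,*

$$
\sum_tz^t(w^*-w^t)\le10\ell\big(|w^*-w^{W+1}|+Y\big)+2a_{\min}W.
$$

*Proof.* Put $X^t=\log(w^{t+1}/w^t)$ and $o^t=X^t-z^t/10\ge0$. The floor contributes at most $1/10$ to $o^t$, and only when $w^t\le2a_{\min}$. The rest of $o^t$ is $\log(w^{t+1}/\tilde w^t)$. Therefore $o^tw^t\le a_{\min}/5+2(w^{t+1}-\tilde w^t)$. Moreover,

$$
\tfrac1{10}z^t(w^*-w^t)\le X^t(w^*-w^t)+o^tw^t.
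$$

Summation by parts gives

$$
\sum_tX^t(w^*-w^t)=(w^*-w^{W+1})\log\frac{w^{W+1}}{w^1}+\sum_t(w^{t+1}-w^t)\log\frac{w^{t+1}}{w^1}.
$$

Each logarithm is at most $\ell-2$ in absolute value. Adding these bounds proves the lemma. ∎

**Proof of Theorem 3.2.** Set

$$
\kappa=\frac\varepsilon4,\quad\zeta=\frac{\kappa^2}{8p^3},\quad a_{\min}=\frac\zeta{16(m+1)},\quad J=\Big\lceil\log_2\frac B\zeta\Big\rceil,\quad\gamma=\frac\varepsilon{22J^2},\quad W=\Big\lceil\frac{10\ell}\gamma\Big\rceil.
$$

Round $j=0,\dots,J-1$ uses the tolerances $\tau_j=2j\gamma$ and $\delta_j=(2j^2+5j)\gamma$. Note that $\delta_J+2\tau_J\le\varepsilon/2\le1/20$.

Start from $I$ plus $a_{\min}$ times the unweighted Laplacian of $G$. This matrix is regular. Calibrate it with parameters $(\gamma,\gamma)$.

*One step.* Fix a round. Write $\tau,\delta$ for its tolerances and put $\theta=\delta+2\tau+5\gamma$. A step starts from a regular matrix with all $|y_i|\le\tau+2\gamma$ and all $A_e\ge a_{\min}$. Use Lemma A.1 to obtain estimates with $|\hat R_e-R_e|\le\gamma$, and put

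$$
z_e=\operatorname{soft}_\theta(C_e-\hat R_e),\qquad x_e=\max\big(z_e/10,\ \log(a_{\min}/A_e)\big).
$$

Then $|z_e|\le1$, and $x_e$ lies between $0$ and $z_e/10$. Form $\Theta'$ as in Lemma B.1.

For $|x|\le1/10$ we have $\exp(x)-1\ge x$ and $\exp(2x)-1-2x\le2.2x^2$. Lemma B.1 therefore gives

$$
\begin{aligned}
f(\Theta)-f(\Theta')&\ge\sum_e\big[2x_eA_e(C_e-R_e)-2x_ea_ey_{i(e)}-2.2a_ex_e^2\big]\\
&\ge\sum_eA_e\big[2|x_e|(|z_e|+\theta-\tau-3\gamma)-2.2x_e^2\big].
\end{aligned}
$$

On the other hand,

$$
\|\Theta-\Theta'\|_{\tau+\gamma,\delta+\gamma}\le\sum_eA_e\big[2|x_e|(\delta+\tau+2\gamma)+0.3x_e^2\big].
$$

Subtracting, we get

$$
\operatorname{gain}_{\tau+\gamma,\delta+\gamma}(\Theta,\Theta')\ge\sum_eA_e\big(2|x_e||z_e|-2.5x_e^2\big)\ge0.
$$

Together with Lemma B.1 and (5), this shows that $\Theta'$ is regular.

Finish the step by calibrating with parameters $(\tau+\gamma,\gamma)$. This restores $|y_i|\le\tau+2\gamma$, and the whole step has $\operatorname{gain}_{\tau+\gamma,\delta+\gamma}\ge0$.

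*One window.* Perform $W$ steps, producing $\Theta^1,\dots,\Theta^{W+1}$, and report $\mathcal A=\sum_t\|\Theta^{t+1}-\Theta^t\|_1$. By the preceding paragraph, the window has $\operatorname{gain}_{\tau,\delta}\ge\gamma\mathcal A$.

For any $\Theta^*\in\mathcal K$ and any $t\le W$, monotonicity and convexity of $f$ along the iterates give

$$
\begin{aligned}
f(\Theta^{W+1})-f(\Theta^*)&\le\langle C-R^t,\Theta^t-\Theta^*\rangle\\
&\le\|\Theta^t-\Theta^*\|_{\tau+2\gamma,\theta+\gamma}+2\sum_ez_e^t(A_e^*-A_e^t).
\end{aligned}
$$

Average over $t$ and apply Lemma B.2 to each edge. Since $\tau+2\gamma=\tau_{j+1}$ and $\theta+2\gamma=\delta_{j+1}$, we obtain

$$
\operatorname{gap}_{\tau_{j+1},\delta_{j+1}}(\Theta^{W+1})\le\delta_{j+1}\mathcal A+4ma_{\min}.\tag{12}
$$

We have $4ma_{\min}\le2^{-j}B/4$, so Lemma 3.1 applies with $\Gamma=2^{-j}B$. The round ends after $O(J^2)$ windows.

*From a small gap to the optimality conditions.* Now write $\tau=\tau_J$ and $\delta=\delta_J$. The final matrix has $\operatorname{gap}_{\tau,\delta}\le\zeta$ and all $|y_i|\le\tau$. Fix an edge $e=\{i,j\}$ and put $v=e_i-e_j$. Then $v^\top Rv\le2.2$, so for $|\omega|\le\kappa/5$,

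$$
\operatorname{gain}_{\tau,\delta}(\Theta,\Theta+\omega vv^\top)\ge2\omega(C_e-R_e)-2|\omega|(\delta+2\tau)-5\omega^2.
$$

The perturbed matrix belongs to $\mathcal K$ provided $\omega\ge-A_e$. We draw two conclusions.

- If $R_e<C_e-\delta-2\tau-\kappa$, then $\omega=\kappa/5$ gains at least $\kappa^2/5>\zeta$. This is impossible.
- If $R_e>C_e+\delta+2\tau+\kappa$, then $\omega=-\min(A_e,\kappa/5)$ gains at least $\kappa|\omega|$. This forces $A_e\le\zeta/\kappa$.

Set to zero every weight $A_e\le\zeta/\kappa$, keeping the diagonal fixed. The change has operator norm at most $p\zeta/\kappa$, while $\|R\|_{\rm op}\le2p$. So the matrix stays positive definite, and each entry of its inverse moves by at most $8p^3\zeta/\kappa=\kappa$.

The result satisfies (3) with $C$ in place of $T$. Since $|C_e-T_e|\le\varepsilon$, it is a $2\varepsilon$-solution by Lemma 2.2. Running the algorithm with $\varepsilon/2$ gives an $\varepsilon$-solution.

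*Running time.* There are $O(J^3W)=\tilde O(1/\varepsilon)$ steps. By Theorem 3.3 and Lemma A.1, each costs $\tilde O((m+p)\varepsilon^{-3})$. ∎

## C Extensions and Discussions

### C.1 Laplacian Constraints: Proof of Theorem 3.4

Absorb the costs into the weights, so that $L(w)=\sum_ew_ev_ev_e^\top$ and $f(w)=-\log\det L(w)+\sum_ew_e$. Put $\rho_e=v_e^\top L(w)^{-1}v_e$. Then $\partial f/\partial w_e=1-\rho_e$ and $w_e\rho_e\le1$. The numbers $\rho_e$ can be estimated as in Lemma A.1.

Define gains and gaps with the norm $\delta\|\cdot\|_1$. Set

$$
\kappa=\frac\varepsilon4,\quad\zeta=\frac{\kappa^2}{32m},\quad a_{\min}=\frac\zeta{8m},\quad J=\Big\lceil\log_2\frac m\zeta\Big\rceil,\quad\gamma=\frac\kappa{4J}.
$$

Start from $w=\mathbf 1$ and $\delta=0$. There all $\rho_e\le1$, so convexity bounds the gap by $m$.

A step starts with all $\rho_e\le2$. Estimate them within $\gamma$, and put

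$$
z_e=\operatorname{soft}_{\delta+2\gamma}(\hat\rho_e-1),\qquad\tilde w_e=\max\big(a_{\min},w_e\exp(z_e/10)\big).
$$

By Cauchy–Binet, $\log\det L(w)$ is convex in $\log w$. With $x_e=\log(\tilde w_e/w_e)$, it follows that

$$
f(w)-f(\tilde w)\ge\sum_ew_e\big(|x_e|(|z_e|+\delta+\gamma)-x_e^2\big)\ge(\delta+\gamma)\|w-\tilde w\|_1.
$$

Then clamp as in Section A.2: repeatedly multiply by $3/2$ the weights in a shrinking set of edges whose estimates exceed $1.9$. This restores $\rho_e\le2$ in $O(\log(1/a_{\min}))$ repetitions, and it decreases $f$ by at least a quarter of its length. A weight grows only when $\rho_e>1$, so all weights stay in $[a_{\min},2]$.

Take $B=2$ in Lemma B.2. Let a window consist of $\lceil10\ell/\gamma\rceil$ steps, and let $\mathcal A$ be the total length of its moves. Its gain is at least $\gamma\mathcal A$. By convexity,

$$
f(w^t)-f(w^*)\le(\delta+3\gamma)\|w^t-w^*\|_1+\sum_ez_e^t(w_e^*-w_e^t).
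$$

Averaging as for (12), the window ends with $\operatorname{gap}_{\delta+4\gamma}\le(\delta+4\gamma)\mathcal A+2ma_{\min}$. After $J$ applications of Lemma 3.1, we have $\operatorname{gap}_\kappa\le\zeta$.

Changing one weight by $\omega\ge-w_e$, with $|\omega|\le\kappa/8$, gains at least $\omega(\rho_e-1)-\kappa|\omega|-4\omega^2$. Hence every edge has $\rho_e\le1+2\kappa$, and every edge with $\rho_e<1-2\kappa$ has $w_e\le2\zeta/\kappa$.

Delete the latter edges. Their values $w_e\rho_e$ sum to at most $\kappa/16$, so the new Laplacian dominates $(1-\kappa/16)L(w)$. Now $\rho_e\le1+\varepsilon$ on every edge, and $\rho_e\ge1-\varepsilon$ on the support. The weights are exactly optimal for $\tilde d_e=\rho_ed_e$ on the support and $\tilde d_e=\max(1,\rho_e)d_e$ elsewhere.

There are $\tilde O(1/\varepsilon)$ steps, each of cost $\tilde O(m\varepsilon^{-2})$. ∎

### C.2 High Accuracy: Proof of Theorem 3.5

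We read triangles off a matrix power series, an idea used for spectral sums in [24].

Put $\beta=1/(1000p^2)$, so that $\varepsilon=\beta^2/100$. Take $\Lambda=0$ and $S_{ii}=1$. Put $S_{ij}=\beta$ on edges meeting $\mathcal V_2$, put $S_{ij}=\beta^2/2$ on edges between $\mathcal V_1$ and $\mathcal V_3$, and set the other entries to zero. This $S$ is strictly diagonally dominant, hence positive definite.

Let $\Theta$ be an $\varepsilon$-solution, and let $r_{ij}=R_{ij}/\sqrt{R_{ii}R_{jj}}$. By (2), $r_{ij}\ge S_{ij}-2\varepsilon$ always, and $r_{ij}\le S_{ij}+2\varepsilon$ when $\Theta_{ij}\ne0$.

Rescale $\Theta$ to $I-F$, where $F\ge0$ has zero diagonal. Its Schur complement onto $\{i,j\}$ has diagonal entries at most $1$ and off-diagonal entry at most $-F_{ij}$. Thus $F_{ij}\le r_{ij}$. It follows that $F_{ij}\le2\beta$ on edges meeting $\mathcal V_2$, and $F_{ij}\le\beta^2$ on all other pairs.

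Let $Y=(I-F)^{-1}=\sum_kF^k$, so that $r_{ij}=Y_{ij}/\sqrt{Y_{ii}Y_{jj}}$. The entries of $\sum_{k\ge2}F^k$ are at most $8p\beta^2$, and those of $\sum_{k\ge3}F^k$ are at most $16p^2\beta^3$. Hence $1\le Y_{ii}\le1.01$. On each edge meeting $\mathcal V_2$,

$$
F_{ij}\ge\beta-2\varepsilon-8p\beta^2\ge0.98\beta .
$$

Consider an edge $\{i,j\}$ between $\mathcal V_1$ and $\mathcal V_3$. If it lies in a triangle, then $r_{ij}\ge(0.98\beta)^2/1.01>S_{ij}+2\varepsilon$, so $\Theta_{ij}=0$. Otherwise $(F^2)_{ij}\le2p\beta^3$, and

$$
F_{ij}\ge\beta^2/2-2\varepsilon-18p^2\beta^3>0.\qquad∎
$$

### C.3 Statistical Accuracy: Proof of Corollary 3.6

We follow the proof of [4, Theorem 1]. By scale invariance, assume $\Sigma^\circ$ has unit diagonal. By [4, Lemma 8], every entry of $S-\Sigma^\circ$ is $O(\varepsilon)$ with probability $1-O(p^{-2})$. Hence $\varepsilon'=\max_{i,j}|\tilde S_{ij}-\Sigma^\circ_{ij}|$ is $O(\varepsilon)$, and $\varepsilon'\le\alpha/4$ when $c$ is large.

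Exact optimality for $\tilde S$ gives $\langle\tilde S,\Theta\rangle=p$ and $\langle\tilde S-R,\Theta^\circ-\Theta\rangle\ge0$. Every matrix in $\mathcal M^p$ has $\ell_1$ norm at most twice its trace. Therefore

$$
\langle\Theta-\Theta^\circ,\Sigma^\circ-R\rangle\le\langle\tilde S-\Sigma^\circ,\Theta^\circ-\Theta\rangle\le2\varepsilon'(\operatorname{tr}\Theta+\operatorname{tr}\Theta^\circ).
$$

Finally, $p=\langle\Sigma^\circ,\Theta^\circ\rangle\ge\alpha\operatorname{tr}\Theta^\circ$ and $p=\langle\tilde S,\Theta\rangle\ge(\alpha-2\varepsilon')\operatorname{tr}\Theta$. These give the stated error bound. The running time follows from Theorem 3.2 and $m\le p^2$. ∎
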